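\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\PS}{\mathcal{P}^{|S|}}
\newcommand{\WS}{\mathcal{W}^{|S|}}
\newcommand{\TS}{\mathcal{T}^{|S|}}

\begin{document}

\title{On the sets of stable matchings for extensions of partial order priorities in school choice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{Abstract}
\end{center}

We study school choice with strict student preferences and partial order priorities. Kitahara and Okumura (2023) show that stable matchings ranked by Pareto dominance are all stable for one profile of total order extensions of the priorities. We replace their condition by a necessary and sufficient one. A set of stable matchings has such a common extension profile if and only if every two of its members have one, and we identify the pairs that do. We then characterize the sets that are exactly the set of stable matchings for some extension profile. The characterization consists of three conditions that can be checked in polynomial time and one condition on the worst matching in the set. For an explicitly listed set, this exact question is solvable in polynomial time when priorities are weak orders, and is NP-complete when they are partial orders. We also apply the results to tiebreaking and to the deferred acceptance algorithm.

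\newpage

\section{Introduction}

The rules of a school district rarely rank all applicants. They leave students tied, disregard small differences in scores, or allow some priorities to be waived, and what remains is often only a partial order. See Erdil and Ergin (2008), Dur et al. (2019) and Kitahara and Okumura (2021, 2026). To run the deferred acceptance (hereafter DA) algorithm of Gale and Shapley (1962), the district replaces each priority relation by an extension, that is, a total order containing it. This step keeps some of the stable matchings and discards the others.

Kitahara and Okumura (2023, Theorem 1) show that, for partial order priorities, stable matchings ranked by Pareto dominance can always be kept together. Their condition is not necessary, and their theorem does not say which other matchings are kept along with the given ones. We address both points in their model, where students have strict preferences and schools have arbitrary capacities and partial order priorities.

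We begin with the sets of stable matchings that can be kept together. Two matchings have a \textit{reversal} if, at some school, one of them admits $i$ while $j$ would like to enter, and the other admits $j$ while $i$ would like to enter. Their \textit{meet} gives each student the worse of her two assignments, and their \textit{join} gives her the better one. Theorem 1 states that a set of stable matchings can be kept together if and only if every two of its members have no reversal and a stable meet. In particular, any conflict among many matchings already appears between two of them. Pareto ranked matchings satisfy the condition trivially.

Our main result, Theorem 2, characterizes the sets that can be kept while every other matching is discarded. Such a set must satisfy the condition above and be closed under meets and joins. Adjacent members must differ by one improvement cycle, and the set must contain an improvement wherever one cannot be avoided. Lastly, its worst member must be the worst stable matching for some extension profile.

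The closest earlier work, apart from Kitahara and Okumura (2023), concerns revealed preference. Echenique (2008) asks which sets of matchings can be stable when no preferences are known, and Kalyanaraman and Umans (2008) show that this problem is NP-complete. Hu et al. (2020) take the preferences of one side as known and test a set of matchings through its joins and meets. Their question corresponds to empty priority relations. The idea of using lattice operations as a test is theirs, and we claim no novelty for Theorem 1 in that case. Here the total orders must also respect given partial orders, and Example 1 shows that this creates a further obstacle, which joins do not detect. For lattices of matchings that do not block each other under known total orders, see Ehlers (2007) and Faenza et al. (2022). Blair (1984) realizes every finite distributive lattice, up to isomorphism, as a set of stable matchings. In Theorem 2, by contrast, the matchings, the preferences and the partial priorities are all given.

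We give three applications. First, we describe the maximal sets of stable matchings that extension profiles produce, and the number of profiles needed to cover a given set. Second, we construct a tiebreaking rule that keeps a given set whenever this is possible and does not depend on the priorities, and we determine when the best member of the set can be made the DA outcome. Third, we show that the conditions of Theorem 2 can be tested in polynomial time for weak orders when the set is listed explicitly. For partial orders the test is NP-complete, even for a single matching and unit capacities.

\section{Model and Results}

We use the model of Kitahara and Okumura (2023). There are finite sets $I$ of students and $S$ of schools. Student $i$ has a total order $P_i$ on the set of \textbf{options} $S\cup\{\emptyset\}$, where $\emptyset$ stands for being unmatched, and $R_i$ is the associated weak relation. In examples we list only the schools preferred to $\emptyset$.

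School $s$ has a capacity $q_s\geq 1$ and an asymmetric \textbf{priority relation} $\succ_s$ on $I$. It is a \textbf{partial order} if it is transitive. It is a \textbf{weak order} if, in addition, $i\nsucc_s j$ and $j\nsucc_s k$ imply $i\nsucc_s k$, and a \textbf{total order} if it also compares every two distinct students. We write $\mathcal{P}$, $\mathcal{W}$ and $\mathcal{T}$ for these classes and $\succ=(\succ_s)_{s\in S}$ for a profile.

An \textbf{assignment} is a map $\mu:I\rightarrow S\cup\{\emptyset\}$, and $\mu(s)$ denotes the set of students sent to $s$. It is a \textbf{matching} if $|\mu(s)|\leq q_s$ for all $s$, and $s$ is \textbf{full} if equality holds. The students who \textbf{desire} $s$ at $\mu$ form the set
\begin{equation*}
D_s(\mu)=\{j\in I\mid sP_j\mu(j)\}.
\end{equation*}
A matching $\mu$ is \textbf{individually rational} if $\mu(i)R_i\emptyset$ for all $i$, and \textbf{non-wasteful} if every desired school is full. It is \textbf{fair} for $\succ$ if there are no $s$, $i\in\mu(s)$ and $j\in D_s(\mu)$ with $j\succ_s i$. A matching with these three properties is \textbf{stable} for $\succ$, and $\cS^{\succ}$ is the set of such matchings. For total orders, fairness says that each $s$ ranks all of $\mu(s)$ above all of $D_s(\mu)$.

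An \textbf{extension} of $\succ_s$ is a total order containing $\succ_s$, and $\cE(\succ)$ is the set of extension profiles. Clearly $\cS^{\succ^*}\subseteq\cS^{\succ}$ for $\succ^*\in\cE(\succ)$. We say that $\succ^*$ \textbf{supports} a set $\cM$ if $\cM\subseteq\cS^{\succ^*}$.

A \textbf{tiebreaking rule} is a profile $\tau=(r_s)_{s\in S}$ of bijections $r_s:I\rightarrow\{1,\dots,|I|\}$. Given $\succ\in\PS$, the $\tau$ \textbf{tiebreaking SMO} (sequential maximal ordering) \textbf{algorithm} of Kitahara and Okumura (2023) lists the students for each $s$ from the top. At each step it takes, among the $\succ_s$-maximal remaining students, the one with the smallest $r_s$. The result is an extension profile.

The following is the theorem that we strengthen. Our proofs do not use it.

\begin{remark}
(Kitahara and Okumura 2023, Theorem 1) Let $\succ\in\PS$. If $\mu_1,\dots,\mu_K\in\cS^{\succ}$ are totally ordered by Pareto dominance, then some $\succ^*\in\cE(\succ)$ supports $\{\mu_1,\dots,\mu_K\}$.
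\end{remark}

Write $\mu\leq\nu$ if $\nu(i)R_i\mu(i)$ for all $i$. Then $\mu<\nu$ means that $\nu$ Pareto dominates $\mu$. The \textbf{meet} $\mu\wedge\nu$ and the \textbf{join} $\mu\vee\nu$ are the assignments that give each $i$ the worse and the better of $\mu(i)$ and $\nu(i)$, respectively. They need not be matchings. We have
\begin{equation}
D_s(\mu\wedge\nu)=D_s(\mu)\cup D_s(\nu),\qquad D_s(\mu\vee\nu)=D_s(\mu)\cap D_s(\nu). \label{D}
\end{equation}

Write $\mu\rhd_s\nu$ if $D_s(\mu)\cap\nu(s)\neq\emptyset$, so that $s$ turns away at $\mu$ someone whom it admits at $\nu$. The matchings $\mu$ and $\nu$ have a \textbf{reversal} if $\mu\rhd_s\nu$ and $\nu\rhd_s\mu$ for some $s$. Two matchings $\mu,\nu\in\cS^{\succ}$ are \textbf{compatible} if they have no reversal and $\mu\wedge\nu\in\cS^{\succ}$. If $\mu\leq\nu$, then $\nu\rhd_s\mu$ holds for no $s$, and $\mu\wedge\nu=\mu$. Hence Pareto ranked stable matchings are compatible.

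The next two lemmas adapt the classical proofs of the lattice and rural hospitals theorems (see Roth and Sotomayor (1990)).

\begin{lemma}
Let $\mu$ and $\nu$ be individually rational and non-wasteful matchings with no reversal, and let $s\in S$.

(i) The same students are matched at $\mu$ and $\nu$, and $|\mu(s)|=|\nu(s)|$.

(ii) If $\nu\rhd_s\mu$ fails, then $(\mu\wedge\nu)(s)=\mu(s)$ and $(\mu\vee\nu)(s)=\nu(s)$.

(iii) $\mu(s)=\nu(s)$ if and only if both $\mu\rhd_s\nu$ and $\nu\rhd_s\mu$ fail.
\end{lemma}

\textbf{Proof.} Let $\lambda=\mu\vee\nu$. Any student in $\lambda(s)\setminus\nu(s)$ lies in $\mu(s)\cap D_s(\nu)$. Thus $\lambda(s)\subseteq\nu(s)$ if $\nu\rhd_s\mu$ fails. If $\nu\rhd_s\mu$ holds, then $s$ is full at $\nu$, and $\lambda(s)\subseteq\mu(s)$ because $\mu\rhd_s\nu$ fails. In both cases $|\lambda(s)|\leq|\nu(s)|$. By individual rationality, every student matched at $\nu$ is matched at $\lambda$. Summing over schools, we find that $|\lambda(s)|=|\nu(s)|$ for all $s$ and that $\lambda$ and $\nu$ match the same students. The same holds with $\mu$ in place of $\nu$, which proves (i).

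If $\nu\rhd_s\mu$ fails, we now have $\lambda(s)=\nu(s)$. For each $i$, the pair $((\mu\wedge\nu)(i),\lambda(i))$ is a rearrangement of $(\mu(i),\nu(i))$, so $(\mu\wedge\nu)(s)=\mu(s)$. This proves (ii). If both relations fail, then $\mu(s)=\lambda(s)=\nu(s)$. The converse in (iii) is immediate. \textbf{Q.E.D.}

\begin{lemma}
If $\succ\in\WS$ and $\mu,\nu\in\cS^{\succ}$ have no reversal, then $\mu\wedge\nu$ and $\mu\vee\nu$ belong to $\cS^{\succ}$. If $\succ\in\TS$, then no two members of $\cS^{\succ}$ have a reversal.
\end{lemma}

\textbf{Proof.} By Lemma 1 and (\ref{D}), the meet and the join are individually rational and non-wasteful matchings. Fix $s$ and assume by symmetry that $\nu\rhd_s\mu$ fails. The join is fair at $s$, since it gives $\nu(s)$ to $s$ and only members of $D_s(\nu)$ desire $s$. The meet gives $\mu(s)$ to $s$, so it remains to show $j\nsucc_s i$ for $i\in\mu(s)$ and $j\in D_s(\nu)$. This is clear if $\mu(s)=\nu(s)$. Otherwise there is $k\in D_s(\mu)\cap\nu(s)$. Then $j\nsucc_s k$ and $k\nsucc_s i$, and hence $j\nsucc_s i$.

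For total orders, $i\in\mu(s)\cap D_s(\nu)$ and $j\in\nu(s)\cap D_s(\mu)$ would give $i\succ_s j\succ_s i$. \textbf{Q.E.D.}\medskip

Thus, for total orders, there are a greatest and a least stable matching. The former is the outcome of the student proposing DA algorithm (Gale and Shapley (1962)), and the latter is called \textbf{student pessimal}.

Our first theorem contains Remark 1.

\begin{theorem}
Let $\succ\in\PS$ and let $\cM\subseteq\cS^{\succ}$ be nonempty. The following are equivalent.

(i) Some profile in $\cE(\succ)$ supports $\cM$.

(ii) For all $\mu,\nu\in\cM$, some profile in $\cE(\succ)$ supports $\{\mu,\nu\}$.

(iii) Every two members of $\cM$ are compatible.
\end{theorem}

\textbf{Proof.} Clearly (i) implies (ii), and (ii) implies (iii) by Lemma 2. To derive (i) from (iii), we first show that $\rhd_s$ has no cycles of any length on $\cM$.

\begin{lemma}
Let $\cM$ be a nonempty set of individually rational and non-wasteful matchings, no two of which have a reversal. For each $s$, there are $h_s\geq 0$ and a surjection $\ell_s:\cM\rightarrow\{0,\dots,h_s\}$ such that $\mu\rhd_s\nu$ if and only if $\ell_s(\mu)<\ell_s(\nu)$.
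\end{lemma}

\textbf{Proof of Lemma 3.} Write $\mu\sqsubseteq_s\nu$ if $\nu\rhd_s\mu$ fails. This relation is reflexive and complete on $\cM$. If it is transitive, we obtain $\ell_s$ by numbering its equivalence classes in increasing order.

By Lemma 1, all members of $\cM$ give $s$ the same number $n_s$ of students. Take $N=\{\mu_1,\mu_2,\mu_3\}\subseteq\cM$ and let $\lambda=\mu_1\vee\mu_2\vee\mu_3$. Every student in $\lambda(s)$ lies in $\mu(s)$ for some $\mu\in N$. Moreover,
\begin{equation}
\lambda(s)\cap\mu(s)\subseteq\nu(s)\quad\text{for all }\mu,\nu\in N\text{ with }\mu\sqsubseteq_s\nu, \label{pass}
\end{equation}
because a student in the left side but not in the right side would lie in $D_s(\nu)\cap\mu(s)$.

If $\sqsubseteq_s$ is transitive on $N$, it has a greatest element $\nu$ there. Then (\ref{pass}) gives $\lambda(s)\subseteq\nu(s)$, so $|\lambda(s)|\leq n_s$. If it is not transitive on $N$, we may relabel so that $\mu_1\sqsubseteq_s\mu_2\sqsubseteq_s\mu_3$ and $\mu_3\rhd_s\mu_1$. Then $\mu_3\sqsubseteq_s\mu_1$ by completeness, and $\mu_1(s)\neq\mu_3(s)$. Applying (\ref{pass}) around this cycle gives $\lambda(s)\subseteq\mu_1(s)\cap\mu_3(s)$, so $|\lambda(s)|<n_s$.

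By individual rationality, $\lambda$ matches at least $\sum_s n_s$ students. Therefore the second case occurs at no school. \textbf{Q.E.D.}\medskip

We call $\ell_s(\mu)$ the \textbf{level} of $\mu$ at $s$. Now assume (iii), and let
\begin{equation*}
d_s(j)=\max\{\ell_s(\mu)\mid\mu\in\cM,\ j\in D_s(\mu)\},
\end{equation*}
with $d_s(j)=-1$ if the set is empty. We claim that, for $\nu\in\cM$ and $i\in\nu(s)$,
\begin{equation}
d_s(k)<\ell_s(\nu)\quad\text{whenever }k=i\text{ or }k\succ_s i. \label{score}
\end{equation}
Suppose not. Then $k\in D_s(\mu)$ for some $\mu\in\cM$ with $\ell_s(\mu)\geq\ell_s(\nu)$. Since $\mu\rhd_s\nu$ fails, Lemma 1 gives $i\in(\mu\wedge\nu)(s)$, while $k\in D_s(\mu\wedge\nu)$ by (\ref{D}). This is impossible if $k=i$, and it contradicts $\mu\wedge\nu\in\cS^{\succ}$ if $k\succ_s i$.

Choose $\tau$ so that $d_s(i)<d_s(j)$ implies $r_s(i)<r_s(j)$, and let $\succ^*$ be the result of the $\tau$ tiebreaking SMO algorithm. Take $\nu\in\cM$, $i\in\nu(s)$ and $j\in D_s(\nu)$. As long as $i$ remains, transitivity yields a maximal remaining student $k$ with $k=i$ or $k\succ_s i$. By (\ref{score}), $d_s(k)<\ell_s(\nu)\leq d_s(j)$, so $j$ is not chosen. Hence $i\succ_s^*j$, and $\succ^*$ supports $\cM$. \textbf{Q.E.D.}\medskip

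The next two examples show that both parts of compatibility are needed. A matching is written as $(\mu(1),\mu(2),\dots)$.\medskip

\textbf{Example 1.} There are four students and four schools with one seat each, and
\begin{gather*}
P_1:b\ c\ a,\qquad P_2:a\ b,\qquad P_3:d\ c,\qquad P_4:c\ d,\\
\mu_0=(a,b,c,d),\quad\mu_1=(b,a,c,d),\quad\mu_2=(a,b,d,c),\quad\mu_3=(b,a,d,c).
\end{gather*}
With empty priorities, the four matchings are pairwise compatible. One extension profile supports them all, although $\mu_1$ and $\mu_2$ are not Pareto ranked. Now add the single priority $1\succ_c3$. Then $\mu_1$, $\mu_2$ and their join $\mu_3$ are still stable, and there is no reversal. However, the meet $\mu_0$ is not stable, so no extension profile supports $\{\mu_1,\mu_2\}$.\medskip

\textbf{Example 2.} Let $q_a=2$ and $q_b=q_d=1$, let the priorities be empty, and let
\begin{equation*}
P_1:b\ a,\qquad P_2:a\ b,\qquad P_3:d\ a,\qquad P_4:a\ d.
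\end{equation*}
The matchings $(b,a,a,d)$ and $(a,b,d,a)$ are stable, and so are their meet and their join. Nevertheless, students $2$ and $4$ create a reversal at $a$.\medskip

The equivalence of (i) and (ii) rests on counting seats in the whole market. It fails for fairness alone.\medskip

\textbf{Example 3.} There are three students and schools $s,t_1,t_2,t_3$ with one seat each, and $P_k:t_k\ s$. With indices modulo $3$, let $\mu_k$ send $k$ to $s$, $k+1$ to $\emptyset$ and $k+2$ to $t_{k+2}$. This wasteful matching is fair for $\succ^*\in\TS$ if and only if $k\succ_s^*k+1$. Hence any two of the three matchings can be made fair together, but not all three.\medskip

We turn to the sets that are equal to $\cS^{\succ^*}$ for some $\succ^*\in\cE(\succ)$. We use a version of the stable improvement cycles of Erdil and Ergin (2008) and Kitahara and Okumura (2021).

For $\succ'\in\PS$ and $\mu\in\cS^{\succ'}$, let $\Gamma(\mu,\succ')$ be the following directed graph on the options. For each school $s$ and each $\succ'_s$-maximal student $j$ of $D_s(\mu)$, there is an arc from $s$ to $\mu(j)$ with \textbf{label} $j$. A cycle visits distinct schools, so its labels are distinct. To \textbf{execute} a cycle is to move the label of each of its arcs to the school where that arc starts.

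A \textbf{trap} is a nonempty set $T\subseteq S$ such that every school in $T$ has an outgoing arc and every arc starting in $T$ ends in $T$. Every trap contains a cycle. If $\succ^*\in\cE(\succ')$, then $\Gamma(\mu,\succ^*)$ is a subgraph of $\Gamma(\mu,\succ')$ with exactly one arc out of each desired school. Hence its cycles are pairwise vertex-disjoint, and every trap of $\Gamma(\mu,\succ')$ is a trap of $\Gamma(\mu,\succ^*)$.

The following lemma is the standard improvement cycle argument, specialized to total orders.

\begin{lemma}
Let $\succ^*\in\TS$ and $\mu\in\cS^{\succ^*}$. Executing a cycle of $\Gamma(\mu,\succ^*)$ gives a matching $\mu'\in\cS^{\succ^*}$ with $\mu<\mu'$. If $\nu\in\cS^{\succ^*}$ and $\mu<\nu$, then there is a cycle for which $\mu'\leq\nu$.
\end{lemma}

\textbf{Proof.} Executing a cycle improves its labels, preserves the number of students at each school, and can only shrink the sets $D_s$. The newcomer at $s$ outranks all other members of $D_s(\mu)$. Thus $\mu'$ is stable.

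For the second claim, let $T=\{s\mid\mu(s)\neq\nu(s)\}$, which is nonempty. For $s\in T$, Lemma 1 gives $k\in D_s(\mu)\cap\nu(s)$. The highest member $j$ of $D_s(\mu)$ equals or outranks $k$, so $j\notin D_s(\nu)$; that is, $\nu(j)R_jsP_j\mu(j)$. By Lemma 1, $\mu(j)$ is a school, and it lies in $T$ because $j$ leaves it. Thus $T$ is a trap, and executing any cycle in $T$ gives $\mu'\leq\nu$. \textbf{Q.E.D.}\medskip

Next, the stable matchings above and below a given one can be controlled separately.

\begin{lemma}
Let $\succ^0,\succ^1\in\cE(\succ)$ and let $\mu$ be stable for both. There is $\succ^*\in\cE(\succ)$ that has the same stable matchings $\nu\leq\mu$ as $\succ^0$ and the same stable matchings $\nu\geq\mu$ as $\succ^1$.
\end{lemma}

\textbf{Proof.} Let $H_s$ be the shortest initial segment of $\succ_s^0$ that contains $\mu(s)$. It is disjoint from $D_s(\mu)$. Let $\succ_s^*$ list $H_s$ in the order $\succ_s^0$, followed by the other students in the order $\succ_s^1$. No student outside $H_s$ has $\succ_s$-priority over a member of $H_s$, so $\succ_s^*$ extends $\succ_s$.

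If $\nu\geq\mu$, then $\nu(s)\subseteq\mu(s)\cup D_s(\mu)$ and $D_s(\nu)\subseteq D_s(\mu)$. Both $\succ_s^*$ and $\succ_s^1$ rank $\mu(s)$ above $D_s(\mu)$, and they agree within $D_s(\mu)$. Hence $\nu$ is stable for $\succ^*$ if and only if it is stable for $\succ^1$.

Let $\nu\leq\mu$ be stable for one of $\succ^0$ and $\succ^*$. For each $s$, either $\nu(s)=\mu(s)$, or Lemma 1 gives a student in $D_s(\nu)\cap\mu(s)$, whom that profile ranks below all of $\nu(s)$. In both cases $\nu(s)\subseteq H_s$. The two orders agree on every pair that meets $H_s$, so $\nu$ is stable for the other profile as well. \textbf{Q.E.D.}\medskip

For a pairwise compatible set $\cL\subseteq\cS^{\succ}$, let $\succ_s^{\cL}$ be the transitive closure of
\begin{equation*}
\succ_s\ \cup\ \bigcup_{\mu\in\cL}\bigl(\mu(s)\times D_s(\mu)\bigr).
\end{equation*}
The extension profiles that support $\cL$ are exactly the members of $\cE(\succ^{\cL})$, and Theorem 1 shows that $\succ^{\cL}\in\PS$.\footnote{This union is used by Kitahara and Okumura (2023), following Erdil and Ergin (2008). Its acyclicity at every school is an immediate test for (i) in Theorem 1. The content of Theorem 1 is that the test reduces to pairs and to their meets.} We say that $\nu\in\cL$ \textbf{covers} $\mu\in\cL$ if $\mu<\nu$ and no member of $\cL$ lies strictly between them.

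We can now state our main result.

\begin{theorem}
Let $\succ\in\PS$ and let $\cL\subseteq\cS^{\succ}$ be nonempty. Then $\cL=\cS^{\succ^*}$ for some $\succ^*\in\cE(\succ)$ if and only if the following conditions hold.

\begin{description}
\item[(E1)] $\cL$ is closed under meets and joins, and no two of its members have a reversal.

\item[(E2)] If $\nu$ covers $\mu$ in $\cL$, then $\nu$ results from executing a cycle of $\Gamma(\mu,\succ^{\cL})$.

\item[(E3)] For every $\mu\in\cL$ and every trap $T$ of $\Gamma(\mu,\succ^{\cL})$, there are $\nu$ covering $\mu$ in $\cL$ and $s\in T$ with $\nu(s)\neq\mu(s)$.

\item[(E4)] The least member of $\cL$ is the student pessimal stable matching for some profile in $\cE(\succ)$.
\end{description}

Moreover, (E1)--(E3) hold if and only if $\cL=\{\nu\in\cS^{\succ^*}\mid\nu\geq\underline{\mu}\}$ for some $\succ^*\in\cE(\succ)$ and some $\underline{\mu}\in\cS^{\succ^*}$.
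\end{theorem}

\textbf{Proof.} We first prove the last sentence. Suppose that $\cL$ has the form stated there. Lemma 2 gives (E1), and $\succ^*\in\cE(\succ^{\cL})$. The second claim of Lemma 4 gives (E2). A trap $T$ of $\Gamma(\mu,\succ^{\cL})$ contains a cycle of $\Gamma(\mu,\succ^*)$, whose execution gives some $\mu'\in\cL$. Take $\nu\leq\mu'$ that covers $\mu$. Any student with $\nu(j)\neq\mu(j)$ is a label of this cycle, and so leaves a school in $T$. This gives (E3).

Conversely, assume (E1)--(E3). Let $\underline{\mu}$ and $\overline{\mu}$ be the least and the greatest members of $\cL$. We proceed in four steps.\medskip

\textbf{Step 1: the student who enters at each level.}\footnote{This step uses join-irreducible elements in the way familiar from the theory of rotations; see Gusfield and Irving (1989).} Fix $s$, take the levels of Lemma 3 for $\cL$, and write $h=h_s$. By Lemma 1, two members have the same level if and only if they give $s$ the same students. By the same lemma, the level of a meet is the minimum of the two levels, and that of a join is the maximum.

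For $l=0,\dots,h$, let $\beta_l$ be the meet of all members of level at least $l$. It has level $l$. For $l\geq1$, let $\alpha_l$ be the join of all members strictly below $\beta_l$. These members include $\beta_{l-1}$ and have levels below $l$. Therefore $\beta_{l-1}\leq\alpha_l$, the level of $\alpha_l$ is $l-1$, and $\beta_l$ covers $\alpha_l$. By (E2), $\beta_l(s)\setminus\alpha_l(s)$ consists of one student $e_l$, who is $\succ_s^{\cL}$-maximal in $D_s(\alpha_l)$. All these objects depend on $s$.

We claim the following.

\begin{description}
\item[(A)] Suppose that $\nu$ covers $\mu$ in $\cL$ and $\nu(s)\neq\mu(s)$, and let $l=\ell_s(\nu)$. Then $\alpha_l\leq\mu$. Furthermore, the change from $\alpha_l$ to $\beta_l$ moves the same students as the change from $\mu$ to $\nu$, with the same origins and destinations.
\end{description}

Indeed, $\ell_s(\mu)<l$, so $\mu<\mu\vee\beta_l\leq\nu$, and hence $\mu\vee\beta_l=\nu$. The matching $\mu\vee\alpha_l$ lies between $\mu$ and $\nu$ and has level below $l$, so it equals $\mu$. Thus $\alpha_l\leq\mu\wedge\beta_l<\beta_l$, which gives $\mu\wedge\beta_l=\alpha_l$. Consequently, a student $i$ with $\beta_l(i)P_i\mu(i)$ has $\alpha_l(i)=\mu(i)$ and $\beta_l(i)=\nu(i)$. Every other student has $\alpha_l(i)=\beta_l(i)$ and $\mu(i)=\nu(i)$. This proves (A).\medskip

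\textbf{Step 2: the extension profile.} Nothing covers $\overline{\mu}$, so $\Gamma(\overline{\mu},\succ^{\cL})$ has no trap by (E3). Hence every school has a path, possibly of length zero, to a vertex without outgoing arcs; otherwise the schools with no such path would form a trap. If $D_s(\overline{\mu})\neq\emptyset$, choose the first arc of a shortest such path from $s$, call its label $e_{h+1}$, and put $\alpha_{h+1}=\overline{\mu}$ and $m=h+1$. Otherwise put $m=h$. The chosen arcs contain no cycle, because each of them decreases the distance to the vertices without outgoing arcs.

For $l=1,\dots,m$, let
\begin{equation*}
W_l=D_s(\alpha_l)\cup\{j\in I\mid k\succ_s^{\cL}j\text{ for some }k\in D_s(\alpha_l)\},
\end{equation*}
and let $W_0=I$ and $W_{m+1}=\emptyset$. These sets are closed downward under $\succ_s^{\cL}$, and they decrease with $l$ because the $\alpha_l$ increase. Since $e_l$ is maximal in $D_s(\alpha_l)$, she is maximal in $W_l$. Also $e_l\notin W_{l+1}$. Otherwise $l<m$ and maximality would force $e_l\in D_s(\alpha_{l+1})$, whereas $\alpha_{l+1}\geq\beta_l$ and $\beta_l(e_l)=s$.

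Let $\succ_s^*$ list the blocks $W_0\setminus W_1,\dots,W_m\setminus W_{m+1}$ in this order. Within each block use an extension of $\succ_s^{\cL}$, starting with $e_l$ in the block $W_l\setminus W_{l+1}$ for $l\geq1$. Then $\succ^*\in\cE(\succ^{\cL})$, so $\succ^*$ supports $\cL$. By construction,
\begin{equation}
W_l=\{e_l\}\cup\{j\mid e_l\succ_s^*j\}\qquad(l=1,\dots,m). \label{W}
\end{equation}
This has two consequences.

\begin{description}
\item[(B)] $\Gamma(\overline{\mu},\succ^*)$ has no cycle.

\item[(C)] If $\nu$ covers $\mu$ in $\cL$, then $\nu$ results from executing a cycle of $\Gamma(\mu,\succ^*)$.
\end{description}

For (B), the graph consists of the arcs chosen above. For (C), take the cycle given by (E2) and a school $s$ on it. By (A), the label of its arc out of $s$ is $e_l$ with $l=\ell_s(\nu)$, and $D_s(\mu)\subseteq D_s(\alpha_l)\subseteq W_l$. By (\ref{W}), $e_l$ is the $\succ_s^*$-highest member of $D_s(\mu)$, as required.\medskip

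\textbf{Step 3: there are no other cycles.} Let $\mu\in\cL$, and let $C$ be a cycle of $\Gamma(\mu,\succ^*)$ with set of schools $T$ and set of labels $J$. We show that executing $C$ at $\mu$ gives a member of $\cL$.

Follow a sequence of covers in $\cL$ from $\mu$ to $\overline{\mu}$. By (C), each step executes a cycle of the current graph for $\succ^*$. While $C$ is present, any other cycle is disjoint from it. Executing such a cycle moves no member of $J$ and can only shrink the sets $D_s$, so $C$ stays present. By (B), some step must therefore execute $C$, and the members of $J$ have not moved before that step.

Fix $s\in T$ and apply (A) to this step. We obtain $l$ such that $e_l$ labels the arc of $C$ out of $s$, and
\begin{equation}
\alpha_l(k)=\mu(k)\ \text{ for }k\in J,\qquad\alpha_l(k)=\beta_l(k)\ \text{ for }k\notin J. \label{J}
\end{equation}
Since $e_l$ is the $\succ_s^*$-highest member of $D_s(\mu)$, (\ref{W}) gives $D_s(\mu)\subseteq W_l$.

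Let $j$ be any $\succ_s^{\cL}$-maximal member of $D_s(\mu)$. As $j\in W_l$, there is $k\in D_s(\alpha_l)$ with $k=j$ or $k\succ_s^{\cL}j$. Suppose $k\notin J$. Then $k\in D_s(\beta_l)$ by (\ref{J}), and $e_l\in\beta_l(s)$ gives $e_l\succ_s^{\cL}k$. Hence $e_l\succ_s^{\cL}j$, contradicting the maximality of $j$. So $k\in J$, and (\ref{J}) gives $k\in D_s(\mu)$. By maximality $j=k$, and therefore $\mu(j)\in T$.

Since $s$ and $j$ were arbitrary, $T$ is a trap of $\Gamma(\mu,\succ^{\cL})$. By (E3) and (C), some matching that covers $\mu$ in $\cL$ results from executing a cycle of $\Gamma(\mu,\succ^*)$ that meets $T$. The only such cycle is $C$.\medskip

\textbf{Step 4: there are no other matchings.} Let $\nu\in\cS^{\succ^*}$ with $\nu\geq\underline{\mu}$, and let $\mu$ be maximal among the members of $\cL$ with $\mu\leq\nu$. If $\mu<\nu$, then Lemma 4 and Step 3 give $\mu'\in\cL$ with $\mu<\mu'\leq\nu$, a contradiction. Hence $\nu\in\cL$, and the last sentence of the theorem is proved.\medskip

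It remains to prove the first assertion. If $\cL=\cS^{\succ^*}$, then (E1)--(E3) follow from what we have shown, and (E4) is clear. Conversely, assume (E1)--(E4). Apply Lemma 5 at $\underline{\mu}$, with $\succ^0$ given by (E4) and $\succ^1$ constructed in Step 2. For the resulting profile, no stable matching lies strictly below $\underline{\mu}$, so $\underline{\mu}$ is the least stable matching by Lemma 2. The stable matchings weakly above it are exactly the members of $\cL$. \textbf{Q.E.D.}\medskip

For the Pareto ranked matchings of Remark 1, (E1) always holds. Thus (E2)--(E4) say when the extension profile in that result can be chosen to have no further stable matching. Condition (E3) matters even when the two ends of the chain cause no difficulty.\medskip

\textbf{Example 4.} Take Example 1 with empty priorities and $\cL=\{\mu_0,\mu_1,\mu_3\}$. Total orders with $1\succ_a^*2$, $2\succ_b^*1$, $3\succ_c^*1\succ_c^*4$ and $4\succ_d^*3$ give $\cS^{\succ^*}=\cL$. Now delete $c$ from the list of student $1$, who never attends $c$ in $\cL$. Conditions (E1), (E2) and (E4) still hold, and $\mu_3$ gives everyone her first choice. However, $\{c,d\}$ is now a trap at $\mu_0$ that $\mu_1$ leaves unchanged. Hence no extension profile has exactly these three stable matchings.

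\section{Applications}

\subsection{Sets of stable matchings}

Theorem 1 takes a simpler form on two familiar domains, and its first equivalence does not need transitivity.

\begin{corollary}
Let $\cM\subseteq\cS^{\succ}$ be nonempty.

(i) If $\succ\in\PS$ and all capacities are one, then some extension profile supports $\cM$ if and only if $\mu\wedge\nu\in\cS^{\succ}$ for all $\mu,\nu\in\cM$.

(ii) If $\succ\in\WS$, then some extension profile supports $\cM$ if and only if no two members have a reversal.

(iii) If every $\succ_s$ is acyclic, then some extension profile supports $\cM$ if and only if each subset with at most two members is supported by some extension profile.
\end{corollary}

\textbf{Proof.} With unit capacities, a reversal at $s$ leaves $s$ empty but desired at the meet, so the meet is not stable. This gives (i). Lemma 2 gives (ii). For (iii), $\succ$ and its transitive closure have the same extension profiles. Under either condition, every member of $\cM$ is stable for one of them, and hence for the closure. Now apply Theorem 1 to the closure. \textbf{Q.E.D.}\medskip

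Kitahara and Okumura (2023, Corollary 2) show that, for partial orders, the sets $\cS^{\succ^*}$ with $\succ^*\in\cE(\succ)$ cover $\cS^{\succ}$. By Theorem 1, the subsets of these sets are exactly the pairwise compatible subsets of $\cS^{\succ}$. This gives the following description of the cover.

\begin{corollary}
Let $\succ\in\PS$. The inclusion-maximal sets among the $\cS^{\succ^*}$ with $\succ^*\in\cE(\succ)$ are exactly the maximal pairwise compatible subsets of $\cS^{\succ}$. For $\cM\subseteq\cS^{\succ}$, the least number of extension profiles whose sets of stable matchings cover $\cM$ is the chromatic number of the graph on $\cM$ whose edges are the incompatible pairs.
\end{corollary}

\subsection{Tiebreaking}

The rule $\tau$ in the proof of Theorem 1 is computed from $\cM$ and the students' preferences alone. Hence it can be fixed before the priorities are known.

\begin{corollary}
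Let $\cM$ be a nonempty set of individually rational and non-wasteful matchings, no two of which have a reversal. There is a tiebreaking rule $\tau$ with the following property. For every $\succ\in\PS$ that has an extension profile supporting $\cM$, the $\tau$ tiebreaking SMO algorithm returns such a profile.
\end{corollary}

Here $r_s$ may vary across schools. We next ask when the best member of a supported set can also be the DA outcome.

\begin{corollary}
Let $\succ\in\PS$, and let $\cM\subseteq\cS^{\succ}$ be pairwise compatible with a greatest member $\mu$. Some extension profile supports $\cM$ and has DA outcome $\mu$ if and only if $\Gamma(\mu,\succ)$ has no trap.
\end{corollary}

\textbf{Proof.} By fairness and transitivity, no sequence of $\succ_s$-comparisons leads from $D_s(\mu)$ down to $\mu(s)$. Hence $\succ_s^{\{\mu\}}$ and $\succ_s$ agree on $D_s(\mu)$, and they define the same graph at $\mu$. By the last sentence of Theorem 2 with $\cL=\{\mu\}$, this graph has no trap if and only if $\mu$ is the greatest stable matching for some $\succ^1\in\cE(\succ)$. In that case, apply Lemma 5 at $\mu$ with a profile $\succ^0$ that supports $\cM$. \textbf{Q.E.D.}\medskip

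For a single matching in the marriage model with complete lists and empty priorities, this question was answered by Kobayashi and Matsui (2009).

\subsection{Student pessimal matchings and complexity}

Condition (E4) still refers to an extension profile. We make it explicit for weak orders, and then show that it is hard to test for partial orders.

Fix a stable matching $\mu$. Call an option \textbf{open} if it is $\emptyset$ or a school that is not full at $\mu$. Suppose that $\mu$ is stable for $\succ^*\in\TS$. For each full school $s$, let $w_s$ be the $\succ_s^*$-lowest member of $\mu(s)$. Let $\phi(s)$ be her best option $t$ among those with $sP_{w_s}t$ such that either $t$ is open, or $t$ is a full school and $w_s\succ_t^*w_t$. Such an option exists, because $\emptyset$ qualifies. The next lemma is the usual rotation test (Gusfield and Irving (1989)), which we prove with capacities for completeness.

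\begin{lemma}
The matching $\mu$ is student pessimal for $\succ^*$ if and only if $\phi$ has no cycle.
\end{lemma}

\textbf{Proof.} Given a cycle, move $w_s$ to $\phi(s)$ for each $s$ on it. The result $\nu<\mu$ is individually rational and has the same number of students at each school. A student in $D_t(\nu)\setminus D_t(\mu)$ is some $w_s$ with $sR_{w_s}tP_{w_s}\phi(s)$, so $t$ is full and ranks her weakly below $w_t$. Thus every school $t$ desired at $\nu$ is full, ranks $D_t(\nu)$ weakly below $w_t$, and ranks $\nu(t)$ weakly above $w_t$. Hence $\nu$ is stable.

Conversely, let $\nu<\mu$ be stable and let $T=\{s\mid\nu(s)\neq\mu(s)\}$. For every $s\in T$, Lemma 1 gives a member of $D_s(\nu)\cap\mu(s)$, so $s$ is full and ranks all of $\nu(s)$ strictly above $w_s$. Fix $s\in T$ and let $i=w_s$. Then $i\notin\nu(s)$. By Lemma 1, $u=\nu(i)$ is a school. It lies in $T$ and satisfies $sP_iu$ and $i\succ_u^*w_u$. So $t=\phi(s)$ satisfies $tR_iu$. If $t\neq u$, then $t$ is a school with $i\in D_t(\nu)$. Hence $t$ is full and $i\succ_t^*w_t$, which forces $w_t\notin\nu(t)$. In both cases $t\in T$. Thus $\phi$ maps the nonempty set $T$ into itself and has a cycle. \textbf{Q.E.D.}\medskip

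A weak order divides the students into ranked tiers. The \textbf{marginal tier} of a full school $t$ is the lowest tier that meets $\mu(t)$. An option $t$ \textbf{must admit} $i$ if it is open or $i$ is above its marginal tier. It \textbf{may admit} $i$ if it is open or $i$ is in or above its marginal tier. Let $\Delta(\mu)$ be the directed graph with an arc from a full school $s$ to an option $t$ whenever some $i\in\mu(s)$ in the marginal tier of $s$ satisfies the following: $sP_it$, the option $t$ may admit $i$, and there is no option $u$ with $sP_iuP_it$ that must admit $i$.

\begin{proposition}
Let $\succ\in\WS$ and $\mu\in\cS^{\succ}$. Then $\mu$ is the student pessimal stable matching for some extension profile if and only if every full school has a path to an open option in $\Delta(\mu)$.
\end{proposition}

\textbf{Proof.} For any extension profile supporting $\{\mu\}$, each pair $(s,\phi(s))$ is an arc of $\Delta(\mu)$, witnessed by $w_s$. So necessity follows from Lemma 6.

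Conversely, for each full school $s$, take the first arc $(s,t_s)$ of a shortest path to an open option, and a student $i_s$ who witnesses it. Order the marginal tier of each full school $t$ as follows. First come its members who lie in $\mu(t)\setminus\{i_t\}$ or equal $i_s$ for some $s$ with $t_s=t$. Next comes $i_t$, and then the rest. Break all other ties arbitrarily.

By fairness, no member of $D_t(\mu)$ is above the marginal tier. None is in the first group, because $i_s$ prefers $s$ to $t_s$. Thus $\mu$ is stable for this profile, and $w_t=i_t$. Either $t_s$ is open or it ranks $i_s$ above $w_{t_s}$. Every option $u$ with $sP_{i_s}uP_{i_s}t_s$ is a full school that ranks $i_s$ below $w_u$. Therefore $\phi(s)=t_s$. These arcs decrease the distance to the open options, so $\phi$ has no cycle. \textbf{Q.E.D.}\medskip

The \textbf{exact extension problem} takes as input $(I,S,P,\succ,q)$ and an explicit list $\cL$ of matchings. It asks whether $\cL=\cS^{\succ^*}$ for some $\succ^*\in\cE(\succ)$.\footnote{B\'{e}rczi et al. (2022) prove hardness for different completion problems, in which certain pairs must belong to, or be absent from, a stable matching. Our reduction is modeled on the one for paths avoiding forbidden pairs in Gabow et al. (1976).}

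\begin{theorem}
The exact extension problem is solvable in polynomial time for weak order priorities. It is NP-complete for partial order priorities, even if all capacities are one and $\cL$ consists of one matching that gives every student her first choice.
\end{theorem}

\textbf{Proof.} The requirement $\emptyset\neq\cL\subseteq\cS^{\succ}$ and conditions (E1) and (E2) can be checked directly in polynomial time. Condition (E3) holds at $\mu$ if and only if every school has a path in $\Gamma(\mu,\succ^{\cL})$, possibly of length zero, to a vertex without outgoing arcs or to a school changed by a matching that covers $\mu$. Indeed, the schools with no such path, if there are any, form a trap violating (E3), and no school in a violating trap has such a path. For weak orders, Proposition 1 tests (E4). For partial orders, an extension profile certifies (E4) by Lemma 6. By Theorem 2, this proves the first claim and membership in NP.

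For hardness, take a 3-SAT formula with clauses $1,\dots,K$. Let $X_k$ be the set of occurrences of literals in clause $k$. Say that $y\in X_{k'}$ \textbf{contradicts} $x\in X_k$ if $1\leq k<k'$ and their literals are complementary. The students are these occurrences, together with $c_1,\dots,c_K$ and $z$. Put $X_0=\{z\}$. Each student $v$ owns a school $s_v$ with one seat, which is her first choice. The lists continue as follows.

\begin{itemize}
\item Student $c_k$ lists the schools $s_x$ with $x\in X_k$, in any order, and then $s_z$.

\item Student $y\in X_k$, for $0\leq k\leq K$, lists the schools $s_x$ such that $y$ contradicts $x$, in any order, and then $s_{c_{k+1}}$ if $k<K$.
\end{itemize}

The only priorities are the following, for $k=1,\dots,K$.

\begin{itemize}
\item At $s_z$, student $c_k$ has priority over $z$.

\item At $s_{c_k}$, each member of $X_{k-1}$ has priority over $c_k$.

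\item At $s_x$ with $x\in X_k$, each $y$ that contradicts $x$ has priority over $c_k$.
\end{itemize}

At no school is a student both above and below someone, so these relations are partial orders. Let $\mu(v)=s_v$ for all $v$, and let $\cL=\{\mu\}$. For every extension profile, $\mu$ is the greatest stable matching. Identify each school with its owner. Then $\phi(v)$ is the owner of the first school after $s_v$ on the list of $v$ that ranks $v$ above its owner, or $\emptyset$ if there is none. By Lemma 6, $\cS^{\succ^*}=\{\mu\}$ if and only if $\phi$ has no cycle.

Suppose that the formula has a satisfying assignment, and choose a true occurrence $x_k$ in each clause. Rank the owner last at each $s_{x_k}$, and first at the schools of the other occurrences. This is possible because these owners appear in no priority at their own schools. Complete the extensions arbitrarily. No chosen occurrence contradicts another, so $\phi$ contains the path
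\begin{equation}
z\rightarrow c_1\rightarrow x_1\rightarrow c_2\rightarrow\cdots\rightarrow c_K\rightarrow x_K\rightarrow\emptyset. \label{path}
\end{equation}
Every other student is sent by $\phi$ to a vertex of this path. Hence $\phi$ has no cycle.

Conversely, suppose that $\phi$ has no cycle for some extension profile. Give stage $k$ to $c_k$ and to the members of $X_k$, and put $c_{K+1}=\emptyset$, with stage $K+1$. The priorities force $\phi(c_k)\in X_k\cup\{z\}$ for $1\leq k\leq K$. For $y\in X_k$, they force $\phi(y)$ to be $c_{k+1}$ or an occurrence of lower stage. Thus the stage rises only by a move from some $X_k$ to $c_{k+1}$. The path starting at $z$ reaches $\emptyset$ without repeating a vertex. If its stage ever dropped from $k$, it would have to visit $c_k$ twice. So it has the form (\ref{path}) for some $x_k\in X_k$.

Suppose that $x_{k'}$ contradicts $x_k$. School $s_{x_k}$ ranks $x_{k'}$ above $c_k$, and it ranks $c_k$ above $x_k$ because $\phi(c_k)=x_k$. Thus it ranks $x_{k'}$ above its owner. Then $\phi(x_{k'})$ has lower stage than $x_{k'}$, contrary to (\ref{path}). Therefore the chosen literals can all be made true, and the formula is satisfiable. \textbf{Q.E.D.}\medskip

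Hence, unless $\mathrm{P}=\mathrm{NP}$, condition (E4) cannot be replaced on $\PS$ by a condition that is checkable in polynomial time. By Theorem 2, this difficulty concerns only the least member of the set.

\section*{References}

\begin{description}
\item B\'{e}rczi, K., Cs\'{a}ji, G., Kir\'{a}ly, T. 2022. Manipulating the outcome of stable matching and roommates problems. arXiv:2204.13485.

\item Blair, C. 1984. Every finite distributive lattice is a set of stable matchings. J Combin Theory A 37, 353--356.

\item Dur, U., Gitmez, A., Y\i lmaz, \"{O}. 2019. School choice under partial fairness. Theor Econ 14, 1309--1346.

\item Echenique, F. 2008. What matchings can be stable? The testable implications of matching theory. Math Oper Res 33, 757--768.

\item Ehlers, L. 2007. Von Neumann--Morgenstern stable sets in matching problems. J Econ Theory 134, 537--547.

\item Erdil, A., Ergin, H. 2008. What's the matter with tie-breaking? Improving efficiency in school choice. Am Econ Rev 98, 669--689.

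\item Faenza, Y., Stein, C., Wan, J. 2022. Internal closedness and von Neumann--Morgenstern stability in matching theory: Structures and complexity. arXiv:2211.17050.

\item Gabow, H.N., Maheshwari, S.N., Osterweil, L.J. 1976. On two problems in the generation of program test paths. IEEE Trans Softw Eng SE-2, 227--231.

\item Gale, D., Shapley, L.S. 1962. College admissions and the stability of marriage. Am Math Mon 69, 9--15.

\item Gusfield, D., Irving, R.W. 1989. The Stable Marriage Problem: Structure and Algorithms. MIT Press.

\item Hu, G., Li, J., Tang, R. 2020. The revealed preference theory of stable matchings with one-sided preferences. Games Econ Behav 124, 305--318.

\item Kalyanaraman, S., Umans, C. 2008. The complexity of rationalizing matchings. Electronic Colloquium on Computational Complexity, TR08-021.

\item Kitahara, M., Okumura, Y. 2021. Improving efficiency in school choice under partial priorities. Int J Game Theory 50, 971--987.

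\item Kitahara, M., Okumura, Y. 2023. On extensions of partial priorities in school choice. arXiv preprint.

\item Kitahara, M., Okumura, Y. 2026. Stable improvement cycle mechanism versus efficiency-adjusted deferred acceptance mechanism beyond weak priority orders. arXiv:2609.12543.

\item Kobayashi, H., Matsui, T. 2009. Successful manipulation in stable marriage model with complete preference lists. IEICE Trans Inf Syst E92-D, 116--119.

\item Roth, A.E., Sotomayor, M. 1990. Two-Sided Matching: A Study in Game-Theoretic Modeling and Analysis. Cambridge University Press.
\end{description}

\end{document}
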